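# A Short Proof of Conservativeness for Initial State Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imitation learner can avoid causal confusion by masking observations that the expert does not use. Pfrommer, Bai, Lee and Sojoudi select such a mask by randomizing the initial state. Their main theorem asserts that this is *conservative*: observations that the expert does use are kept. We replace their four auxiliary lemmas and their differentiation of a norm of measures by one elementary fact about covariances. The argument proves the theorem for scalar states, and for the single-coordinate intervention that the original proof analyzes. When several coordinates are randomized together, we show that the statement as printed is false. We recover it in every dimension in two ways: for all positive initial densities if the state is tested as a vector, and for an open dense set of densities with the algorithm unchanged.

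## I. INTRODUCTION

A policy cloned from demonstrations may come to rely on features that accompany the expert's actions without causing them [2]. The algorithm of [1] removes such features by drawing the initial state at random. It keeps an observation only if some state coordinate is statistically dependent on both that observation and an early action. Theorem 1 of [1] states that causally relevant observations pass this test for almost every uniform law $\mathcal U(a,b)$ of a hidden seed.

The difficulty is that dependence at each seed might cancel when the seed is averaged out. The only earlier proof we know is the one in [1]. It uses do-calculus to produce a nonzero signed measure, integrates this measure over $[a,b]$, and computes one-sided derivatives of its $L_1$ norm. We keep two ideas from that proof: the reduction to a three-node chain, and the plan of fixing $a$ and applying Fubini's theorem. The rest becomes much shorter if one follows the covariance of two events. This covariance is a real number, and it averages linearly over the seed.

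Cancellation has a long history in the study of faithfulness. It is known to be atypical in parametric [3], [4] and nonparametric [5] models, and our density argument borrows the polynomial interpolation idea of [5]. Recent work studies how cancellations arise [6] and how interventions can circumvent them [7]. Our two-dimensional counterexample adapts the familiar exclusive-or obstruction [8], whose continuous form, addition modulo one, appears for instance in [9, Appendix A.4].

Section III fixes the hypotheses, Section IV states the guarantees, and Section V shows why the printed statement must be qualified.

## II. NOTATION AND BACKGROUND

We write $[n]=\{1,\dots,n\}$. All sets are Borel. Densities and the phrase "almost every" refer to Lebesgue measure unless another measure is named.

### A. Structural causal models

We use the model of [1]. Each node of a directed acyclic graph is a measurable function of its parents and its own independent noise [10]. The nodes are a seed $W$ and the real coordinates $S_t^i$, $O_t^j$, $A_t^k$ of the states, observations and actions at times $t\ge1$. States lie in a bounded set $\mathcal S\subset\mathbb R^d$. The only possible parent of a coordinate of $S_1$ is $W$.

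The seed has no parents and has law $\mathcal U(a,b)$. Here $a<b$ range over an open interval $I$, possibly $\mathbb R$, and the other mechanisms do not depend on $(a,b)$. We write $P_w$ for the law of the system given $W=w$.

For a subvector $X$ of $S_1$, the intervention $\mathrm{do}(X\sim q)$ draws $X$ from the density $q$, independently of the seed and all noises. We call $q$ *positive* if it is nonzero throughout the range of $X$.

### B. Statistical independence tests

Let $D_N(X,Y)$ be Hoeffding's statistic for $N$ independent copies of a real pair with joint distribution function $F$. It is a bounded U-statistic, so it converges almost surely to its mean [11, Section 5.4]. This mean is a fixed positive multiple of $\int(F-F_XF_Y)^2\,dF$. If the pair has a joint density, the mean vanishes exactly when $X$ and $Y$ are independent [12], [13]. The proof in [1] relies on the same consistency property.

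For a vector $X$ we use empirical distribution functions in the manner of [14]:

$$R_N(X,Y)=\sup_{x,y}\big|\hat F(x,y)-\hat F_X(x)\hat F_Y(y)\big|.$$

If $X$ and $Y$ are dependent, then $|F-F_XF_Y|=\delta>0$ at some point. The strong law of large numbers at that point gives $\liminf R_N\ge\delta$ almost surely.

## III. PROBLEM STATEMENT AND METHOD

We consider the following question.

> *Why does the dependence created by a causal path survive both randomizing the initial state and averaging over the seed?*

Our contributions are:

1. A short proof of conservativeness that rests on one elementary lemma.
2. Two forms of the guarantee that hold when a whole state vector is randomized.
3. Counterexamples showing that the printed statement cannot be proved without qualification.

### A. Assumptions

The first four assumptions are those of [1].

**Assumption 1.** Edges between time-indexed nodes are invariant under time shifts.

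**Assumption 2.** If $O_t^j\to A_{t'}^k$, then $S_t^i\to O_t^j$ for some $i$.

**Assumption 3.** There is a horizon $H$ such that, whenever $O_t^j\to A_{t'}^k$ with $t'>t$, also $O_t^j\to A_\tau^k$ for some $t\le\tau<t+H$.

**Assumption 4.** For disjoint sets of nodes, $P(\mathbf z\mid\mathrm{do}(\mathbf x),\mathbf y)$ has a bounded density and is $L_1$-continuous in $(\mathbf x,\mathbf y)$.

The next assumption contains what we need of the two hypotheses in [1, Theorem 1] itself.

**Assumption 5.**

- (a) *Continuity.* For each node $V\notin\mathbf Z$ and each set $B$, the probability $P(V\in B\mid\mathrm{do}(\mathbf Z=\mathbf z),w)$ is continuous in $w$. Here $V$ and $\mathbf Z$ range over nodes other than $W$.
- (b) *Faithfulness given the seed.* For almost every $w\in I$, each coordinate of $S_1$ is dependent under $P_w$ on each of its descendants.

In [1], faithfulness is taken to give dependence at *every* value of the conditioning variables; see the proof of its first auxiliary lemma. Part (b) therefore asks for less. Section V shows that dependence at merely some seed values would not suffice.

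### B. Derivation

Suppose that $O_t^j\to A_{t'}^k$ is an edge with $t'\ge t$. Assumption 1 shifts it to $t=1$, Assumption 3 brings the action within the horizon, and Assumption 2 supplies a parent state. We obtain a chain

$$S_1^i\to O_1^j\to A_\tau^k,\qquad \tau\in[H].\tag{1}$$

The algorithm looks for the two dependences suggested by such a chain, using $N$ independent trajectories.

**Algorithm 1** (from [1], with threshold $\gamma>0$). Mask $O^j$ unless, for some $i$, $k$ and $\tau\in[H]$,

$$D_N(S_1^i,O_1^j)>\gamma\quad\text{and}\quad D_N(S_1^i,A_\tau^k)>\gamma.$$

Its *joint variant* uses $R_N(S_1,\cdot)$ in place of $D_N(S_1^i,\cdot)$.

A large threshold masks everything, so $\gamma$ must be small. This is implicit in the appeal to consistency in [1]. We say that $O^j$ is *retained* if there is $\gamma_0>0$ such that, almost surely, for all large $N$ it is unmasked at every threshold $\gamma\le\gamma_0$. This covers small fixed thresholds as well as any sequence $\gamma_N\to0$.

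## IV. THEORETICAL GUARANTEES

Throughout this section, Assumptions 1–5 hold, $O_t^j\to A_{t'}^k$ is an edge, and (1) is a resulting chain. Complete proofs are in Appendix A.

**Theorem 1.** *Let $X$ be any subvector of $S_1$ containing $S_1^i$, and let $q$ be any positive density for $X$. For almost every $(a,b)$, under $\mathrm{do}(X\sim q)$, the vector $X$ is dependent on $O_1^j$ and on $A_\tau^k$. For these $(a,b)$:*

1. *If $X=S_1^i$, then Algorithm 1 retains $O^j$.*
2. *If $X=S_1$, then the joint variant retains $O^j$.*

*Proof sketch (informal).* At a fixed seed, the intervention leaves the conditional law of a descendant $Y$ given $X$ unchanged, so dependence persists. The law of $X$ no longer involves the seed. Hence the covariance of events $\{X\in C\}$ and $\{Y\in B\}$ is the average of their covariances $h(w)$ at fixed seeds. Independence forces $\int_a^b h=0$ for all $C$ and $B$. A non-isolated solution $b$ then has $h(b)=0$ for all $C$ and $B$, which is independence at the seed $b$. ∎

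For $d=1$, part 1 is Theorem 1 of [1]. For general $d$, it treats the intervention on $S_1^i$ with which the proof in [1] computes. Part 2 randomizes the whole state and allows every positive density, but changes the test. The next result keeps the original test.

**Theorem 2.** *For almost every $(a,b)$, Algorithm 1 retains $O^j$ under $\mathrm{do}(S_1\sim q)$ for all $q$ in an open dense subset of the positive densities on $\mathcal S$, with respect to the $L_1$ distance.*

## V. COUNTEREXAMPLES

We give two systems with $I=(0,1)$, $H=1$, one observation and one action. Their hypotheses are checked in Appendix B. The proofs of Theorems 1 and 2 do not use them.

### A. Systems

**Proposition 3.** *There is a system with $d=2$ and an edge $O_1\to A_1$ that satisfies Assumptions 1–5, is faithful at every value of every conditioning set, and has the following property. Under the uniform initial density, for every $(a,b)$ and every $\gamma>0$, Algorithm 1 almost surely masks $O$ for all large $N$.*

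Take independent noises $U_1,\dots,U_4$ with density $\varphi(u)=1+\frac12\cos2\pi u$ on $[0,1)$. With addition modulo one, set

$$S_1^1=W+U_1,\quad S_1^2=U_2,\quad O_1=S_1^1+S_1^2+U_3,\quad A_1=O_1+U_4.\tag{2}$$

After the uniform intervention, $O_1$ is uniform given either state coordinate, because the other coordinate is an independent uniform summand. Both statistics $D_N(S_1^i,O_1)$ thus tend to zero, and $O$ is masked.

For the second system, call a model *weakly faithful* if nodes that are d-connected given a set are dependent for a positive-probability set of its values. This is the customary measure-theoretic meaning of faithfulness.

**Proposition 4.** *If Assumption 5(b) is replaced by weak faithfulness for every $(a,b)$, then Theorem 1 fails even for $d=1$.*

Let $\Gamma\subset I$ be compact, nowhere dense and of positive measure. Placing a sufficiently small bump on each gap of $\Gamma$ gives a smooth function $G$ that vanishes on $\Gamma$ and is constant on no subinterval of $I$. Scale it so that $|G'|,|G''|\le1$, and put $m(s,w)=w+G'(w)s^2$. Let $S_1,O_1,A_1$ take values $s,o,z\in[-1,1]$, with conditional densities

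$$p(s\mid w)=\frac{2+ws}{4},\qquad p(o\mid s,w)=\frac{4+o\,m(s,w)}{8},\qquad p(z\mid o)=\frac{2+oz}{4}.\tag{3}$$

If $a,b\in\Gamma$, then $\int_a^bG'=0$, so the seed average of $m$ does not depend on $s$. For this positive-measure set of pairs $(a,b)$, every intervention makes $O_1$ independent of $S_1$.

### B. Discussion

Proposition 3 refutes Theorem 1 of [1] as printed, under either meaning of faithfulness. The original argument shows that $S_1^i$ affects $Y\in\{O_1^j,A_\tau^k\}$ when the other state coordinates follow their *natural* laws. Randomizing those coordinates can erase the effect.

This is the only obstruction. Suppose that, under a given $\mathrm{do}(S_1\sim q)$, both pairs $(S_1^i,Y)$ remain dependent at almost every seed. Then Lemma 5 below applies directly to these pairs, and Algorithm 1 retains $O^j$ for almost every $(a,b)$.

## VI. CONCLUSION

Randomizing the initial state makes covariances linear in the law of the seed, and conservativeness then follows from the fundamental theorem of calculus. With several state coordinates, the guarantee holds for a joint test, or for the original test with a generic initial density. It can fail for the original test with the uniform density.

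## APPENDIX A. PROOFS FOR SECTION IV

One auxiliary lemma is needed.

**Lemma 5.** *Let $Q_w$, $w\in I$, be laws of a pair $(X,Y)$ with a common $X$-marginal $\mu$, such that $Q_w(X\in C,Y\in B)$ is continuous in $w$ for all $C,B$. If $X$ and $Y$ are dependent under $Q_w$ for almost every $w$, then they are dependent under $\frac1{b-a}\int_a^bQ_w\,dw$ for almost every $(a,b)$.*

*Proof.* Define the continuous functions

$$h_{C,B}(w)=Q_w(X\in C,Y\in B)-\mu(C)\,Q_w(Y\in B).$$

The mixture also has $X$-marginal $\mu$. It therefore makes $X$ and $Y$ independent exactly when $(a,b)$ lies in the relatively closed set

$$E=\Big\{(a,b):\int_a^bh_{C,B}(w)\,dw=0\text{ for all }C,B\Big\}.$$

Fix $a$, and let $E_a=\{b:(a,b)\in E\}$. If $b\in E_a$ is a limit of other points $b_n\in E_a$, then

$$h_{C,B}(b)=\lim_{n\to\infty}\frac1{b_n-b}\int_b^{b_n}h_{C,B}(w)\,dw=0\quad\text{for all }C,B.$$

So $X$ and $Y$ are independent under $Q_b$, and such $b$ form a null set. The remaining points of $E_a$ are isolated, hence countable. Every $E_a$ is thus null, and so is $E$ by Fubini's theorem. ∎

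**Proof of Theorem 1.** Let $Y$ be $O_1^j$ or $A_\tau^k$. Substituting the structural equations gives $Y=g(X,W,U)$, where $U$ collects the noises of the nodes other than $X$ and $W$. Put

$$K_w(x,B)=\Pr\big(g(x,w,U)\in B\big)=P(Y\in B\mid\mathrm{do}(X=x),w).$$

The only possible parent of $X$ is $W$. Given $W=w$, the vector $X$ is therefore independent of $U$, both before and after the intervention. So $K_w$ is a conditional law of $Y$ given $X$ under $P_w$, and also under the intervened law

$$Q_w(X\in C,Y\in B)=\int_CK_w(x,B)\,q(x)\,dx.$$

This expression is continuous in $w$ by Assumption 5(a) and dominated convergence.

Suppose that $X$ and $Y$ are independent under $Q_w$. Since $q$ is positive, each $K_w(\cdot,B)$ is constant almost everywhere. Since $X$ has a density under $P_w$ by Assumption 4, $X$ and $Y$ are then independent under $P_w$, and so are $S_1^i$ and $Y$. By (1) and Assumption 5(b), this happens only for a null set of $w$. Applying Lemma 5 to both choices of $Y$ proves the dependence claim.

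Both conclusions now follow from Section II-B. For part 1, the pair $(X,Y)$ has a joint density, because $X$ has density $q$ and $Y$ has a density under each $\mathrm{do}(X=x)$ by Assumption 4. In either part, the two relevant statistics almost surely have lower limits at least some constant $\delta>0$. Take $\gamma_0=\delta/2$. ∎

**Proof of Theorem 2.** Apply Theorem 1 to $X=S_1$ with one fixed positive density, and fix $(a,b)$ outside its null set. For either choice of $Y$, there is then a set $B$ such that $f(s)=P(Y\in B\mid\mathrm{do}(S_1=s))$ is not almost everywhere constant. For any density $r$ on $\mathcal S$, the covariance of $S_1^i$ and $\mathbf 1_B(Y)$ under $\mathrm{do}(S_1\sim r)$ is

$$c(r)=\frac12\iint(s_i-s_i')\big(f(s)-f(s')\big)\,r(s)\,r(s')\,ds\,ds'.$$

The kernel is symmetric and bounded, so $c$ is $L_1$-continuous.

Some $r$ has $c(r)\ne0$. Otherwise, evaluate $c$ at the uniform densities on positive-measure sets $C,C'\subset\mathcal S$ and at their average. This shows that the kernel integrates to zero over every $C\times C'$. The kernel then vanishes almost everywhere, which forces $f$ to be almost everywhere constant.

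Fix such an $r$. For any positive $q$, the polynomial $\varepsilon\mapsto c((1-\varepsilon)q+\varepsilon r)$ has degree at most two and is nonzero at $\varepsilon=1$. It has at most two roots, and the mixtures are positive for $0\le\varepsilon<1$. Thus $\{c\neq0\}$ is open and dense among positive densities.

Intersect the two sets obtained from the two choices of $Y$. On this open dense set both pairs $(S_1^i,Y)$ are dependent, and they have joint densities as before. By Section II-B, Algorithm 1 retains $O^j$. ∎

## APPENDIX B. DETAILS FOR SECTION V

In both systems, different time steps are independent and have no edges between them. For $t\ge2$, use (2) with $W$ omitted, or use (3) with $S_t$ uniform and $m=s$. Assumptions 1–3 are immediate.

Every mechanism has a continuous density bounded above and away from zero on a compact domain. This gives Assumptions 4 and 5(a), with continuity in $L_1$. It remains to check faithfulness within a time step. We treat $t=1$; the later steps are the same calculation without the seed.

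**Proof of Proposition 3.** The density of $(W,S_1^1,S_1^2,O_1,A_1)$ is

$$\frac{\mathbf 1_{[a,b]}(w)}{b-a}\,\varphi(x-w)\,\varphi(y)\,\varphi(o-x-y)\,\varphi(z-o).$$

Call a function $1+\rho\cos2\pi(\,\cdot-\theta)$ with $0<\rho<1$ a *wave*. The circular convolution of two waves is a wave. So is that of a wave with $\mathcal U(a,b)$, because $0<b-a<1$.

Take two nodes that are d-connected given $\mathbf Z$, with values $\xi,\eta$. Fix any value of $\mathbf Z$ and integrate out the other nodes, leaving $z$ for last. Integrating out $w$, $x$, $y$ or $o$ merges the two factors containing it into one wave. Integrating out $z$ deletes its factor.

The graph is a tree, and the non-colliders on the path between the two nodes are integrated out. Hence $\xi$ and $\eta$ come to share exactly one factor. This factor is deleted only if $O_1$ is a collider on the path and neither $O_1$ nor $A_1$ lies in $\mathbf Z$, which d-connection excludes.

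The conditional density is therefore a wave in $\xi\pm\eta$, multiplied by positive functions of $\xi$ and of $\eta$ separately. It does not factor, since the second derivative of the logarithm of a wave has only isolated zeros. This proves faithfulness at every conditioning value, and in particular Assumption 5(b). Masking was shown after (2). ∎

**Proof of Proposition 4.** The only d-separations are those of $A_1$ from $W$ or $S_1$ by a set containing $O_1$. In every other case it suffices, by continuity, to find dependence at one conditioning value.

- *The pair $W,S_1$.* Set any conditioned values of $O_1,A_1$ to zero. The density is then proportional to $2+ws$, which does not factor.
- *The pair $O_1,A_1$.* Under any conditioning, the density is a positive function of $o$ times $2+oz$, which does not factor.
- *One of $W,S_1$ with one of $O_1,A_1$.* We have $\mathbb E[O_1\mid s,w]=m/12$ and $\mathbb E[A_1\mid s,w]=m/72$, so it suffices that the relevant conditional mean of $m$ is nonconstant.
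  - Given $W=w$, the function $m$ varies with $s$ whenever $G'(w)\ne0$. Such $w$ exist in every interval.
  - Given $S_1=0$, we have $m=w$.
  - With no conditioning, $\mathbb E[m\mid W=w]=w+G'(w)/3$ is strictly increasing, and $\mathbb E[m\mid S_1=s]$ has derivative $\operatorname{Var}(W)/2>0$ at $s=0$.
  - For a pair containing $O_1$, conditioning also on $A_1$ multiplies the density by a positive function of $o$. This preserves dependence.

The system is thus weakly faithful for every $(a,b)$. The failure of conservativeness was shown after (3). ∎
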